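\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rng}{\mathrm{Range}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Sin}{\Sigma_{\rm in}}
\newcommand{\Sout}{\Sigma_{\rm out}}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Polynomial-filtered Matrix Optimization from a Random Subspace:\\
Weak Filters Converge, Strong Filters Can Oscillate}
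\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the polynomial-filtered proximal gradient method of Li, Liu, Wen and Yuan, which replaces each eigenvalue decomposition by one warm-started step of filtered subspace iteration. Its convergence theory assumes that the inherited subspace stays uniformly non-orthogonal to the eigenspace needed next. For a fixed matrix, a random start guarantees this. We ask whether a random start is also enough inside the optimization method, and find that the answer favors \emph{less} accurate filters. For semidefinite least squares problems in dual form with a strongly convex semi-algebraic regularizer, a degree-one filter with a large enough shift finds the optimum from every initial point and almost every initial subspace of adequate dimension. No angle condition, eigenvalue gap, error control or restart is needed. In contrast, for every negative filter interval there is such a problem, with two variables and at most two positive eigenvalues, on which the method oscillates forever with probability arbitrarily close to one. This happens for every constant Chebyshev degree, for degrees of logarithmic or polynomial growth, and with any number of guard vectors. On a single problem and a single interval, degree one converges while every high degree fails.
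\end{abstract}

\section{Introduction}\label{sec:intro}
First-order methods for semidefinite and nuclear norm problems spend most of their time computing the positive eigenpairs of a symmetric matrix. When these are few and the matrix changes slowly, it is natural to carry a subspace from one iteration to the next and improve it a little each time. Zhou, Saad, Tiago and Chelikowsky \cite{zhou} did this with Chebyshev filters in electronic structure calculations. Li, Liu, Wen and Yuan \cite{llwy} brought the idea to convex optimization. They proved that their polynomial-filtered proximal gradient method (PFPG) converges when the degree grows like $\log k$, and that a large constant degree preserves a linear rate.

These theorems assume that the largest angle between the inherited subspace and the next wanted eigenspace stays bounded away from $\pi/2$. The assumption is motivated in \cite{llwy} by its role in iterative eigensolvers. There it is harmless: a random subspace satisfies it almost surely, and filtering a fixed matrix preserves it \cite{saad}. In PFPG, however, the matrix is driven by the subspace. An eigenvector may be suppressed for many iterations and then be needed. This leads to the question of this paper:
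\begin{quote}
\emph{If the angle assumption is dropped and the first subspace is drawn at random, for which filters does PFPG converge?}
\end{quote}

\subsection{Our Contribution}
The answer has two parts.
\begin{enumerate}
\item Weak filters converge globally (Theorem \ref{thm:conv}). Suppose that the regularizer is strongly convex and semi-algebraic, and use the filter $1+\eta t$ with $\eta$ below a threshold that involves no eigenvalue gap. Then the iterates always converge. For almost every initial subspace, the limit is optimal unless the matrix has more positive eigenvalues there than the subspace has dimensions.
\item Strong filters can fail (Theorem \ref{thm:osc}). We construct problems in the same class on which neither the iterates nor their averages approach the solution. Raising the degree does not help, and the construction works for any number of guard vectors. One version satisfies every hypothesis of the logarithmic-degree theorem of \cite{llwy} except the angle assumption. Hence that assumption cannot be replaced by random initialization.
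\end{enumerate}

Later work on approximate spectral projections takes other routes. Rontsis, Goulart and Nakatsukasa \cite{rgn} use a warm-started eigensolver inside ADMM and require summable projection errors. Garber \cite{garber} shows that exactly computed low-rank projections suffice near a solution. Sun, Kang and Yang \cite{sky} report that one warm-started block step per iteration is enough in practice for their deflation scheme. To our knowledge, neither global convergence nor failure of the unmodified PFPG iteration from a random subspace has been proved before.

Several of our tools are borrowed. The potential function is modeled on two-timescale descent ascent \cite{ljj}, and the finite-length argument is that of \cite{ama}. Almost sure avoidance of unstable points is familiar from \cite{lee}, and the role of a spare dimension recalls the rank-deficiency certificate for Burer--Monteiro factorizations \cite{jbas}. Our iteration map need not be differentiable or invertible, so we work directly with invariant cones \cite{shub} and obtain the cone condition from a dissipation inequality in the spirit of \cite{hl}. The mechanism of the counterexample is a delayed loss of stability \cite{neishtadt}.

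\subsection{Organization}
Section \ref{sec:method} recalls PFPG. Section \ref{sec:conv} proves convergence for weak filters, and Section \ref{sec:osc} constructs the oscillating examples. Section \ref{sec:concl} concludes and states the limits of the results.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for operator norms. The space of symmetric $n\times n$ matrices is $\mathcal S^n$, and $\Pi_+$ is the projection onto its positive semidefinite cone. We put $t_+=\max\{t,0\}$. For $1\le p<n$, the set $\cG$ consists of the orthogonal projectors of rank $p$ on $\bR^n$ and carries the uniform probability measure. The Ritz values of $B\in\mathcal S^n$ on $P\in\cG$ are the $p$ eigenvalues of $PBP$ on $\rng(P)$.

\section{Polynomial-filtered Proximal Gradient}\label{sec:method}
\subsection{Chebyshev Filters}
Let $T_d$ be the Chebyshev polynomial of the first kind. The filter of degree $d$ that suppresses an interval $[a,b]$, where $a<b<0$, is
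\begin{equation}\label{eq:cheb}
\rho(t)=T_d\Big(\frac{2t-a-b}{b-a}\Big).
\end{equation}
For $d=1$ it is a multiple of $1+\eta t$ with $\eta=2/|a+b|$. Moving $a$ to the left makes this filter weaker.

\subsection{The PFPG Method}
Consider the problem
\begin{equation}\label{eq:prob}
\min_x\ h(x):=\tfrac12\|\Pi_+(\cB(x))\|^2+R(x),\qquad \cB(x)=G+\cA^*x,
\end{equation}
where $G\in\mathcal S^n$, the map $\cA$ is linear, and $R$ is proper, closed and convex. With a linear $R$ this is the dual of a semidefinite least squares problem, such as the nearest correlation problem. If its equality constraints are replaced by a quadratic penalty, then $R$ becomes a strongly convex quadratic.

Put $X(x,P)=\Pi_+(P\cB(x)P)$. Given $x^0$ and $P_0\in\cG$, PFPG performs
\begin{equation}\label{eq:pfpg}
\begin{aligned}
x^{k+1}&=\prox_{\tau R}\big(x^k-\tau\cA X(x^k,P_k)\big),\\
\rng(P_{k+1})&=\rho_{k+1}(\cB(x^{k+1}))\,\rng(P_k).
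\end{aligned}
\end{equation}
Let $\rho_k$ be the filter \eqref{eq:cheb} with degree $d_k$ and interval $[a_k,b_k]$. Call the eigenvalues of $\cB(x^k)$ outside this interval \emph{wanted}. The hypotheses of \cite[Section 3.2]{llwy} take the following form for \eqref{eq:prob}.
\begin{enumerate}[({H}1)]
\item All positive eigenvalues are wanted, and at most $p$ eigenvalues are wanted.
\item The iterates are bounded.
\item The distance from the wanted eigenvalues to $[a_k,b_k]$, divided by $b_k-a_k$, is bounded away from zero.
\item The largest principal angle from the wanted eigenspace of $\cB(x^{k+1})$ to $\rng(P_k)$ is bounded away from $\pi/2$.
\end{enumerate}
Under these hypotheses, if $\tau\|\cA\|_2^2\le1$ and $d_k$ is at least a suitable multiple of $\log k$, the objective value at the average of the first $k$ iterates tends to $\min h$ \cite{llwy}. We shall not assume (H4).

\section{Convergence Analysis for Weak Filters}\label{sec:conv}
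Throughout this section we make the following assumption, in which $c_0>0$ is an absolute constant fixed below.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item $R$ is $\mu$-strongly convex with $\mu>0$ and is semi-algebraic. The step size satisfies $\tau\|\cA\|_2^2\le1$.
\item Let $x^*$ solve \eqref{eq:prob}, let $\sigma=\min\{\tau\mu,1\}$, and let $\Lambda>0$ satisfy
\[
\Lambda\ge\|\cB(x^*)\|_2+\tau^{-1/2}\|x^0-x^*\|+2\sigma^{-1}\|\Pi_+(\cB(x^*))\|.
\]
All filters equal $1+\eta t$, where $0<\eta\Lambda\le c_0\sigma^3$.
\end{enumerate}
\end{assumption}

Part (i) allows nonsmooth regularizers and constraints. Both parts concern only the problem and the starting point, and neither refers to the later iterates.

\subsection{Preliminary}
After substituting $x=\sqrt\tau\,\tilde x$ we may assume that $\tau=1$, that $\|\cA\|_2\le1$, and that $R$ is $\sigma$-strongly convex. Put $\theta=1/(1+\sigma)$. For $P\in\cG$ define
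\begin{equation}\label{eq:var}
F_P(x)=\tfrac12\|X(x,P)\|^2=\max\big\{\iprod{\cB(x)}{X}-\tfrac12\|X\|^2:\ X=PXP\succeq0\big\}.
\end{equation}
The maximum is attained at $X(x,P)$. The function $F_P$ is convex, its gradient $\cA X(x,P)$ is $1$-Lipschitz, and $F_P+R\le h$. Let $z(P)$ be the minimizer of $F_P+R$ and $m(P)$ its minimum value. The first line of \eqref{eq:pfpg} reads $x^{k+1}=\mathcal T_{P_k}(x^k)$, where $\mathcal T_P=\prox_R\circ(I-\nabla F_P)$. Finally, let $\Phi(B,P)$ be the projector onto $(I+\eta B)\rng(P)$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item Each $\mathcal T_P$ is a $\theta$-contraction with fixed point $z(P)$. All iterates and all points $z(P)$ lie in a ball $\cK$ on which $\|\cB(x)\|_2\le\Lambda$.
\item There is an absolute constant $C_0$ such that, if $\eta\Lambda\le1/8$ and $\|B\|_2,\|B'\|_2\le\Lambda$, then $\|\Phi(B,P)-P\|_2\le C_0\eta\Lambda$ and
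\[
\|(\Phi(B',P')-P')-(\Phi(B,P)-P)\|\le C_0\eta\,(\Lambda\|P'-P\|+\|B'-B\|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The map $I-\nabla F_P$ is nonexpansive and $\prox_R$ is a $\theta$-contraction. Let $X^*=\Pi_+(\cB(x^*))$. We have $x^*=\prox_R(x^*-\cA X^*)$, and \eqref{eq:var} gives $\|X(x^*,P)\|\le\|X^*\|$. Thus
\[
\|\mathcal T_P(x)-x^*\|\le\theta(\|x-x^*\|+2\|X^*\|).
\]
The closed ball $\cK$ about $x^*$ of radius $\|x^0-x^*\|+2\|X^*\|/\sigma$ is therefore invariant under every $\mathcal T_P$, and contains their fixed points.

(ii) With $Z=\eta B$, a Neumann series gives
\[
\Phi(B,P)=(I+Z)P\big[I+P(2Z+Z^2)P\big]^{-1}P(I+Z)
=\sum_{j\ge0}(-1)^j(I+Z)P\big[(2Z+Z^2)P\big]^j(I+Z).
\]
Expand into words in $P$ and $Z$. The only word without $Z$ is $P$. A word with $i$ factors $Z$ has at most $i+1$ factors $P$. The absolute coefficients, grouped by $i$, have generating function $(1+s)^2/(1-2s-s^2)$, whose radius of convergence exceeds $1/8$. This gives the first bound. Replacing one factor at a time in each word gives the second.
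\end{proof}

We set $c_0=\min\{1/64,1/(15C_0)\}$. The next lemma is where the form of the filter is used. It says that filtering at $x$ almost increases $F_P$ at \emph{every} point $x'$, with a loss that is quadratic in $x'-x$ and proportional to $\eta$.

\begin{lemma}\label{lem:ascent}
Let $x,x'\in\cK$, $P^+=\Phi(\cB(x),P)$ and $X'=X(x',P)$. Then
\begin{align}
F_{P^+}(x')&\ge F_P(x')+\frac1{2\eta}\tr((I-P^+)X')-\eta\Lambda\|x'-x\|^2,\label{eq:ascent}\\
\iprod{\cB(x)}{P^+-P}&\ge\frac1{8\eta}\|P^+-P\|^2.\label{eq:trace}
\end{align}
\end{lemma}
\begin{proof}
Write $B=\cB(x)$, $B'=\cB(x')$ and $E=B'-B$. Let $v\in\rng(P)$ and $q=(I-P^+)v$. Since $q$ is orthogonal to $(I+\eta B)v$, we have $q^TBv=-\|q\|^2/\eta$. Hence
\begin{equation}\label{eq:vector}
\begin{aligned}
(P^+v)^TB'(P^+v)&=v^TB'v+\tfrac2\eta\|q\|^2-2q^TEv+q^TB'q\\
&\ge v^TB'v+\tfrac1{2\eta}\|q\|^2-\eta\|Ev\|^2.
\end{aligned}
\end{equation}
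Write $X'$ as a sum of terms $vv^T$ and use $P^+X'P^+$ as a test matrix in \eqref{eq:var} for $F_{P^+}(x')$. As $\|P^+X'P^+\|\le\|X'\|$ and $\tr(EX'E)\le\Lambda\|x'-x\|^2$, we get \eqref{eq:ascent}.

Next put $s=\tr((I-P^+)P)=\tr((I-P)P^+)=\frac12\|P^+-P\|^2$. Summing \eqref{eq:vector} with $E=0$ over an orthonormal basis of $\rng(P)$ gives $\iprod{B}{P^+PP^+}\ge\iprod BP+s/(2\eta)$. Also $\iprod{B}{P^+(I-P)P^+}\ge-\Lambda s\ge-s/(4\eta)$. Adding these proves \eqref{eq:trace}.
\end{proof}

\subsection{Convergence of the iterates}
For $\bar x\in\cK$ write $\bar B=\cB(\bar x)=\sum_\alpha\alpha E_\alpha$, where $\alpha$ runs over the distinct eigenvalues and $E_\alpha$ are the spectral projectors. Given integers $0\le p_\alpha\le\tr E_\alpha$ with sum $p$, define
\begin{equation}\label{eq:M}
\begin{gathered}
\cM=\{P\in\cG:\ P\bar B=\bar BP,\ \tr(E_\alpha P)=p_\alpha\text{ for all }\alpha\},\\
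\Sin=\{\alpha:p_\alpha>0\},\qquad\Sout=\{\beta:p_\beta<\tr E_\beta\}.
\end{gathered}
\end{equation}
Thus $\Sin$ lists the eigenvalues captured by the projectors in the compact set $\cM$, and $\Sout$ lists those left out.

We use the \L ojasiewicz inequality in the following form, which follows from its local version \cite{kurdyka,bdl} by compactness. If $f$ is a $C^1$ semi-algebraic function on $\cG$ and $\bar f\in\bR$, then there are $C>0$ and $\vartheta\in[1/2,1)$ such that $|f(P)-\bar f|^\vartheta\le C\|\nabla f(P)\|$ whenever $|f(P)-\bar f|$ is small enough.

\begin{lemma}\label{lem:limit}
For every $P_0$, the iterates $x^k$ converge to a point $\bar x$, and $\mathrm{dist}(P_k,\cM)\to0$ for one of the sets \eqref{eq:M}.
\end{lemma}
\begin{proof}
Put $z^k=z(P_k)$, $m_k=m(P_k)$, $X_k'=X(z^{k+1},P_k)$, and
\[
e_k=\|x^k-z^k\|,\qquad\ell_k=\|z^{k+1}-z^k\|,\qquad t_k=\tr((I-P_{k+1})X_k')^{1/2}.
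\]
Apply \eqref{eq:ascent} with $x=x^{k+1}$ and $x'=z^{k+1}$. By the strong convexity of $F_{P_k}+R$,
\[
m_{k+1}\ge m_k+\frac\sigma2\ell_k^2+\frac{t_k^2}{2\eta}-\eta\Lambda e_{k+1}^2.
\]
Moreover $e_{k+1}\le\theta e_k+\ell_k$ and $\theta\le1-\sigma/2$, so $e_{k+1}^2\le(1-\sigma/2)e_k^2+2\ell_k^2/\sigma$. Since $\eta\Lambda\le\sigma^3/64$, the potential $\Psi_k=m_k-\sigma^2e_k^2/16$ satisfies
\begin{equation}\label{eq:pot}
\Psi_{k+1}-\Psi_k\ge\frac\sigma4\ell_k^2+\frac{t_k^2}{2\eta}+\frac{\sigma^3}{64}e_k^2\ge c\,\zeta_k^2,\qquad\zeta_k:=e_k+\ell_k+t_k .
\end{equation}
Here and below $c,C>0$ do not depend on $k$. As $\Psi_k\le h(x^*)$, it has a limit $\Psi_\infty$. It follows that $\zeta_k\to0$ and $m_k\to\Psi_\infty$.

The function $m$ is semi-algebraic. The function $F_P(x)$ is $C^1$ in $(x,P)$, and the minimizer $z(P)\in\cK$ is unique and hence continuous in $P$. By Danskin's theorem $m$ is $C^1$. Differentiating $\frac12\|\Pi_+(U^TBU)\|^2$ with respect to an orthonormal basis $U$ of $\rng(P)$ gives
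\[
\|\nabla m(P_k)\|\le C\|(I-P_k)\cB(z^k)X(z^k,P_k)\|\le C\|(I-P_k)BX_k'\|+C\zeta_k,
\]
where $B=\cB(x^{k+1})$. The identity $(I-P_{k+1})(I+\eta B)X_k'=0$ can be written as
\[
\eta(I-P_{k+1})(I-P_k)BX_k'=-(I-P_{k+1})(X_k'+\eta P_kBX_k').
\]
We have $P_kBX_k'=(X_k')^2+O(e_{k+1})$ and $\|(I-P_{k+1})X_k'\|\le\sqrt\Lambda\,t_k$, so the right side is $O(\zeta_k)$. The left side has norm at least $\frac\eta2\|(I-P_k)BX_k'\|$, because $\|P_{k+1}-P_k\|_2\le1/2$. Thus $\|\nabla m(P_k)\|\le C\zeta_k$.

Let $\psi_k=\Psi_\infty-\Psi_k$, so that $0\le\psi_k\le|m_k-\Psi_\infty|+e_k^2$. The \L ojasiewicz inequality yields $\psi_k^\vartheta\le C\zeta_k$ for large $k$. By concavity and \eqref{eq:pot},
\[
\psi_k^{1-\vartheta}-\psi_{k+1}^{1-\vartheta}\ge(1-\vartheta)\psi_k^{-\vartheta}(\psi_k-\psi_{k+1})\ge c\,\zeta_k
\]
when $\psi_k>0$, and $\zeta_k=0$ otherwise. Hence $\sum\zeta_k<\infty$. Since $\|x^{k+1}-x^k\|\le2e_k$, the sequence $x^k$ has finite length and converges.

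Summing \eqref{eq:trace} by parts now gives $\sum\|P_{k+1}-P_k\|^2<\infty$. So every limit point $\bar P$ of $P_k$ satisfies $\Phi(\bar B,\bar P)=\bar P$ and commutes with $\bar B$. Each sequence $\tr(E_\alpha P_k)$ has vanishing increments and only integer limit points. It therefore converges to an integer $p_\alpha$.
\end{proof}

\subsection{Analysis of spurious limits}
Call the pair $(\bar x,\cM)$ \emph{spurious} if
\[
\beta_*:=\max\Sout>0\ge\alpha_*:=\min\Sin.
\]
At such a limit a positive eigenvalue is missed although the subspace has room for it. To show that this almost never happens, we compare two runs $(x^k,P_k)$ and $(\tilde x^k,\tilde P_k)$ with the same $x^0$. Put
\[
\xi_k=\tilde x^k-x^k,\qquad\Delta_k=\tilde P_k-P_k,\qquad K=4\Lambda/\sigma.
\]
The first step shows that distinct runs never merge, even if $\prox_R$ is not injective.

\begin{lemma}\label{lem:graph}
We have $\|\xi_{k+1}\|\le K\|\Delta_k\|$ for $k\ge0$, and
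\[
(1+\sigma/2)^{-1}\|\Delta_{k-1}\|\le\|\Delta_k\|\le2\|\Delta_{k-1}\|\qquad(k\ge1).
\]
In particular, preimages of null sets under the map $P_0\mapsto P_k$ are null.
\end{lemma}
\begin{proof}
Since $\Pi_+$ is nonexpansive,
\begin{equation}\label{eq:xi}
\|\xi_{k+1}\|\le\theta\big(\|\xi_k\|+\|X(x^k,\tilde P_k)-X(x^k,P_k)\|\big)\le\theta(\|\xi_k\|+2\Lambda\|\Delta_k\|).
\end{equation}
As $\xi_0=0$, the first claim holds for $k=0$. If $\|\xi_k\|\le K\|\Delta_{k-1}\|$, Lemma \ref{lem:basic}(ii) gives
\[
\|\Delta_k-\Delta_{k-1}\|\le5C_0\eta\Lambda\sigma^{-1}\|\Delta_{k-1}\|\le\tfrac\sigma3\|\Delta_{k-1}\|.
\]
This implies the two-sided bound. Then \eqref{eq:xi} gives $\|\xi_{k+1}\|\le\theta K(1+\frac\sigma2+\frac\sigma2)\|\Delta_k\|=K\|\Delta_k\|$, which closes the induction. The map $P_0\mapsto P_k$ is thus injective with a Lipschitz inverse, and Lipschitz maps between subsets of $\cG$ preserve null sets.
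\end{proof}

Fix a spurious pair. We split the difference of the subspaces into spectral blocks:
\[
Y_k=(I-P_k)\Delta_kP_k,\qquad Y_k^{\beta\alpha}=E_\beta Y_kE_\alpha\qquad(\beta\in\Sout,\ \alpha\in\Sin).
\]
Let $N_k^*$ be the norm of the block $(\beta_*,\alpha_*)$. Let $N_k^+$ be the joint Frobenius norm of the blocks with $\alpha>0$, and $N_k^-$ that of the remaining blocks. Define
\[
v_k^2=\|\xi_{k+1}\|^2+\sum_{\beta,\ \alpha>0}w_\alpha\|Y_k^{\beta\alpha}\|^2,\qquad w_\alpha=\frac{\alpha(2+\eta\alpha)}\eta,
\]
and $D_k=\|\xi_{k+1}\|-KN_k^+$. The next lemma shows that the block $(\beta_*,\alpha_*)$, which turns a spare vector towards the missing eigenvector, expands faster than everything else.

\begin{lemma}\label{lem:local}
There are constants $1\le r<r_*$ and $C_1>0$ with the following property. Put $f_k=N_k^-+C_1v_k$, and let $\epsilon>0$ be small. Suppose that both runs are within $\epsilon$ of $\{\bar x\}\times\cM$ at times $k-1$ and $k$, and that $\|\Delta_{k-1}\|\le\epsilon$. Then
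\begin{align}
\|\Delta_j\|&\le2(N_j^*+N_j^++N_j^-)\le C(N_j^*+f_j)\qquad(j=k-1,k),\label{eq:L0}\\
N_k^*&\ge r_*N_{k-1}^*-f_{k-1}-O(\epsilon)\|\Delta_k\|,\label{eq:L1}\\
f_k&\le rf_{k-1}+O(\sqrt\epsilon)\|\Delta_k\|,\label{eq:L2}\\
D_k&\le\theta(1+\sigma/4)D_{k-1}+O(\epsilon)\|\Delta_k\|.\label{eq:L3}
\end{align}
All constants are independent of $\epsilon$, of $k$ and of the two runs.
\end{lemma}
\begin{proof}
Write $\simeq$ for equality up to $O(\epsilon)\|\Delta_k\|$. By Lemma \ref{lem:graph}, $\|\xi_k\|$ and $\|\Delta_{k-1}\|$ are $O(\|\Delta_k\|)$. All four projectors lie within $O(\epsilon)$ of one $\bar P\in\cM$. Hence $\Delta_j\simeq Y_j+Y_j^T$ and $Y_j\simeq\sum Y_j^{\beta\alpha}$, which gives \eqref{eq:L0} once $C_1$ is fixed.

\emph{The filter step.} Put $M=I+\eta\bar B$, and describe subspaces near $\bar P$ as $\rng(\bar P+Y)$ with $Y=(I-\bar P)Y\bar P$. In these coordinates the derivative of the smooth map $\Phi$ at $(\bar B,\bar P)$ is $(E,Y)\mapsto(MY+\eta(I-\bar P)E\bar P)M^{-1}$. Therefore
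\begin{equation}\label{eq:Yrec}
Y_k^{\beta\alpha}\simeq r_{\beta\alpha}Y_{k-1}^{\beta\alpha}+\frac\eta{1+\eta\alpha}H_k^{\beta\alpha},\qquad r_{\beta\alpha}=\frac{1+\eta\beta}{1+\eta\alpha},
\end{equation}
where $H_k^{\beta\alpha}=E_\beta(I-P_k)(\cA^*\xi_k)P_kE_\alpha$. The last terms in \eqref{eq:Yrec} have joint norm at most $2\eta\|\xi_k\|\le2\eta v_{k-1}$.

\emph{The proximal step.} Drop the index $k$ from $P,\tilde P,Y$, and write $B,\tilde B,X,\tilde X$ for the matrices of the two runs at time $k$. There is an orthogonal matrix $Q\simeq I+Y-Y^T$ with $\tilde P=QPQ^T$. Since $(I-P)\tilde BP=O(\epsilon)$, we have $PQ^T\tilde BQP\simeq P\tilde BP$. Consequently
\begin{equation}\label{eq:dX}
\tilde X=Q\,\Pi_+(PQ^T\tilde BQP)\,Q^T\simeq X+W+YX+XY^T,
\end{equation}
where $W=\Pi_+(P\tilde BP)-\Pi_+(PBP)$. The matrices $W$, $YX$ and $XY^T$ are mutually orthogonal. Firm nonexpansiveness of $\Pi_+$ gives $\iprod W{\cA^*\xi_k}\ge\|W\|^2$. Also $X=\bar P\,\Pi_+(\bar B)+O(\epsilon)$, so $YX\simeq\sum_{\beta,\alpha>0}\alpha Y_k^{\beta\alpha}$. It follows that
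\begin{align*}
\|\xi_{k+1}\|^2&\le\|\xi_k\|^2-2\iprod{\tilde X-X}{\cA^*\xi_k}+\|\tilde X-X\|^2\\
&\le\|\xi_k\|^2+\sum_{\beta,\ \alpha>0}\Big(2\alpha^2\|Y_k^{\beta\alpha}\|^2-4\alpha\iprod{Y_k^{\beta\alpha}}{H_k^{\beta\alpha}}\Big)+O(\epsilon)\|\Delta_k\|^2.
\end{align*}
Eliminate $H_k^{\beta\alpha}$ by \eqref{eq:Yrec}, and put $t_{\beta\alpha}=(1+\eta\beta)/(1+\eta\alpha/2)$. Up to an error of the same order, each summand becomes
\[
-2w_\alpha\|Y_k^{\beta\alpha}\|^2+2w_\alpha t_{\beta\alpha}\iprod{Y_k^{\beta\alpha}}{Y_{k-1}^{\beta\alpha}}
\le-w_\alpha\|Y_k^{\beta\alpha}\|^2+w_\alpha t_{\beta\alpha}^2\|Y_{k-1}^{\beta\alpha}\|^2.
\]

\emph{Comparison of rates.} Let $r_*=r_{\beta_*\alpha_*}$, so that $r_*\ge1+\eta\beta_*>1$. Let $r_0$ be the maximum of $1$, of the $t_{\beta\alpha}$ with $\alpha>0$, and of the $r_{\beta\alpha}$ with $(\beta,\alpha)\ne(\beta_*,\alpha_*)$. Then $r_0<r_*$, and we have shown that
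\[
v_k\le r_0v_{k-1}+O(\sqrt\epsilon)\|\Delta_k\|,\qquad
N_k^-\le r_0N_{k-1}^-+2\eta v_{k-1}+O(\epsilon)\|\Delta_k\|.
\]
Choose $C_1\ge2\eta$ so large that $r:=r_0+2\eta/C_1<r_*$. This gives \eqref{eq:L2}, and \eqref{eq:Yrec} gives \eqref{eq:L1}.

Finally, apply \eqref{eq:dX} with $B$ in place of $\tilde B$ to the first inequality of \eqref{eq:xi}, and use $r_{\beta\alpha}\ge1-2\eta\Lambda$ in \eqref{eq:Yrec}. Up to $O(\epsilon)\|\Delta_k\|$ we get
\[
\|\xi_{k+1}\|\le\theta(\|\xi_k\|+2\Lambda N_k^+),\qquad N_k^+\ge(1-2\eta\Lambda)N_{k-1}^+-2\eta\|\xi_k\|.
\]
Now \eqref{eq:L3} follows from the relations $K-2\theta\Lambda=\theta K(1+\frac\sigma2)$, $3\eta K\le\frac\sigma4$ and $(1+\frac\sigma2)(1-2\eta\Lambda)\ge1+\frac\sigma4$.
\end{proof}

\begin{lemma}\label{lem:null}
For every spurious pair, $\{\bar x\}\times\cM$ has a neighborhood $\cN$ such that the set of $P_0$ whose runs eventually stay in $\cN$ is null.
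\end{lemma}
\begin{proof}
Choose $\omega\in(0,1)$ and $r'$ with $r<r'<r_*-\omega$. Let $\epsilon$ be small, and let $\cN$ be the neighborhood of radius $\epsilon'$, where $\epsilon'$ is much smaller than $\epsilon$. Fix $k_0$ and consider two distinct runs that lie in $\cN$ for all $k\ge k_0$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:cone}
f_k>\omega N_k^*\qquad\text{whenever }k\ge k_0\text{ and }\|\Delta_k\|\le\epsilon.
\end{equation}
Suppose that $f_k\le\omega N_k^*$ at such a time. By \eqref{eq:L0}, $0<\|\Delta_k\|\le2CN_k^*$. For small $\epsilon$, \eqref{eq:L1} and \eqref{eq:L2} give
\[
N_{k+1}^*\ge r'N_k^*,\qquad f_{k+1}\le r'\omega N_k^*\le\omega N_{k+1}^*.
\]
This can be repeated as long as $\|\Delta_j\|\le\epsilon$. Since $r'>1$, we reach a time $j$ with $\epsilon<\|\Delta_j\|\le2CN_j^*$. But
\[
N_j^*=\|E_{\beta_*}(I-P_j)\tilde P_jP_jE_{\alpha_*}\|=O(\epsilon'),
\]
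because this expression vanishes when both projectors commute with $\bar B$. This contradiction proves \eqref{eq:cone}.

\emph{Step 2.} Put $q=\theta(1+\frac\sigma4)(1+\frac\sigma2)<1$ and $k_1=k_0+J$, where $J$ is a large fixed integer. If $\|\Delta_{k_1}\|\le2^{-J}\epsilon$, then Lemma \ref{lem:graph} shows that $\|\Delta_k\|\le\epsilon$ for $k_0\le k\le k_1$. The same lemma and \eqref{eq:L3} then yield
\[
\|\xi_{k_1+1}\|\le KN_{k_1}^++\big(Kq^J+O(\epsilon)\big)\|\Delta_{k_1}\|.
\]
Substitute this into the definition of $f_{k_1}$ and use \eqref{eq:cone} and \eqref{eq:L0}. For large $J$ and small $\epsilon$ we obtain
\begin{equation}\label{eq:thin}
\|\Delta_{k_1}\|\le C_2(N_{k_1}^++N_{k_1}^-),
\end{equation}
where $C_2$ does not depend on $\epsilon$.

\emph{Step 3.} Let $\mathcal Z\subset\cG$ be the set of values $P_{k_1}$ of all runs that lie in $\cN$ from time $k_0$ on. Take $P\in\mathcal Z$ and a nearest $\bar P\in\cM$. Choose unit eigenvectors $u\in\rng(\bar P)$ and $v\in\ker\bar P$ of $\bar B$ for $\alpha_*$ and $\beta_*$. Then $\cG$ has a tangent vector at $P$ within $O(\epsilon)$ of $vu^T+uv^T$. If $\tilde P$ is close to $P$ and $\tilde P-P$ points into a narrow cone around this tangent vector, then \eqref{eq:thin} fails, so $\tilde P\notin\mathcal Z$. Hence no point of $\mathcal Z$ is a density point of $\mathcal Z$. By Lebesgue's density theorem $\mathcal Z$ is null, and by Lemma \ref{lem:graph} so is its preimage. Taking the union over $k_0$ completes the proof.
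\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:conv}
Suppose that Assumption \ref{ass} holds. For every $P_0$, the iterates of PFPG converge to a point $\bar x$, and the Ritz values converge. For almost every $P_0$, at least one of the following holds:
\begin{enumerate}[(a)]
\item $\bar x=x^*$;
\item all $p$ limiting Ritz values are positive, and $\cB(\bar x)$ has more than $p$ positive eigenvalues.
\end{enumerate}
In particular, for almost every $P_0$, we have $x^k\to x^*$ provided that $\cB(x^k)$ has at most $p$ positive eigenvalues for infinitely many $k$.
\end{theorem}
\begin{proof}
Convergence follows from Lemma \ref{lem:limit}. By compactness, each neighborhood in Lemma \ref{lem:null} can be shrunk to a finite union of members of a fixed countable base while still containing $\{\bar x\}\times\cM$. There are only countably many such unions. So for almost every $P_0$ the limit pair is not spurious.

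If $\max\Sout\le0$, then $X(x^k,P_k)\to\Pi_+(\bar B)$. Hence $\bar x=\prox_R(\bar x-\cA\Pi_+(\bar B))$, which means that $\bar x=x^*$. Otherwise $\max\Sout>0$ and $\min\Sin>0$, which is case (b). In case (b), $\cB(x^k)$ has more than $p$ positive eigenvalues for all large $k$. This proves the last assertion.
\end{proof}

Of the hypotheses (H1)--(H4), only a weakened form of (H1) remains. The theorem also gives a test that uses only computed quantities: almost surely, a nonpositive limit of the smallest Ritz value implies that $\bar x$ is optimal.

\section{Non-convergence Analysis for Strong Filters}\label{sec:osc}
\subsection{A test problem}
Fix $2\le p<n$. Any prescribed number $p-2$ of guard vectors is allowed.

\begin{example}\label{ex}
Let $0<\varepsilon\le\delta^2$ with $\delta$ small. For $x=(u,w)\in\bR^2$ put $y=\sqrt\varepsilon\,w$, and let
\[
\cB(x)=\mathrm{Diag}(\lambda_1,\lambda_2,-\delta,\dots,-\delta),\qquad\lambda_1=u+y,\quad\lambda_2=u-y.
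\]
The eigenvalues $\lambda_1,\lambda_2$ are not ordered. Let $R(x)=\varepsilon^2\|x\|^2-2\delta u$ on the box $|u|\le1$, $|y|\le\frac12$, and $R=+\infty$ elsewhere. Take $\tau=1/2=1/\|\cA\|_2^2$.
\end{example}

Assumption \ref{ass}(i) holds, and $\cB(x)$ never has more than two positive eigenvalues. The solution is $u=\delta/(1+\varepsilon^2)$, $y=0$, and the exact proximal gradient method converges to it linearly. With $X=X(x,P)$, one step of PFPG is
\begin{equation}\label{eq:uy}
u^+=\Big[\frac{u+\delta-(X_{11}+X_{22})/2}{1+\varepsilon^2}\Big]_{1},\qquad
y^+=\Big[\frac{y-\varepsilon(X_{11}-X_{22})/2}{1+\varepsilon^2}\Big]_{1/2},
\end{equation}
where $[\cdot]_c$ denotes projection onto $[-c,c]$. By eigenvalue interlacing,
\begin{equation}\label{eq:crude}
X_{11},X_{22}\ge0,\qquad X_{11}+X_{22}\le(\lambda_1)_++(\lambda_2)_+ .
\end{equation}

The subspace will be tracked through two numbers. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and define the \emph{scores} $s_1,s_2$ of $P$ by
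\[
e^{-s_i}=\min\{\|v\|:\ v\perp\mathbf e_1,\mathbf e_2,\ \ \mathbf e_i+v\in\rng(P)\}.
\]
Both are finite for almost every $P$. In that case the leading $2\times2$ block $N$ of $P$ is invertible, and $1+e^{-2s_i}=(N^{-1})_{ii}$. If $\rho_k(\cB(x^k))$ is invertible, the definition gives
\begin{equation}\label{eq:score}
s_i^k=s_i^{k-1}+I_k(\lambda_i^k),\qquad I_k(t):=\log\Big|\frac{\rho_k(t)}{\rho_k(-\delta)}\Big|.
\end{equation}
Thus the warm start accumulates the whole history of each eigenvalue. The next lemma says that a high score makes an eigenvalue visible to the method and a low score hides it.

\begin{lemma}\label{lem:vis}
For each $\delta$ there is $S_0>0$ such that the following holds for $S\ge S_0$ and $|\lambda_1|,|\lambda_2|\le3/2$. If the scores are finite and $s_1\ge S$, then $|X_{11}-(\lambda_1)_+|\le\delta^2$. If in addition $\lambda_2\le0$ or $s_2\le-S$, then $X_{22}\le\delta^2$. The same holds with the indices exchanged.
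\end{lemma}
\begin{proof}
By compactness and the continuity of $X$, it suffices to consider limits of sequences along which $S\to\infty$. A limiting projector satisfies $P\mathbf e_1=\mathbf e_1$. With $P'=P-\mathbf e_1\mathbf e_1^T$ and $B$ the limiting matrix, we get $X=(\lambda_1)_+\mathbf e_1\mathbf e_1^T+\Pi_+(P'BP')$. Hence $X_{11}=(\lambda_1)_+$. If $\lambda_2\le0$, the second term vanishes. If $s_2\to-\infty$, the limit $N=\mathrm{Diag}(1,N_{22})$ is singular, so $P\mathbf e_2=0$. In both cases $X_{22}=0$.
\end{proof}

\subsection{Warm-start analysis}
The oscillation works as follows. When $\lambda_1\approx1$ becomes visible, the method lowers $u$ until $\lambda_1\approx0$, which pushes $\lambda_2$ down to about $-1$. Then $\lambda_2$ climbs to $1$ at constant speed. Because $\log\rho$ is concave, its score loses more below zero than it regains above zero. So $\lambda_2$ is still hidden when it reaches $1$. When it finally appears, the roles are exchanged. A higher degree multiplies the loss and the gain alike.

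The following definition collects what is needed of the filters.

\begin{definition}\label{def:conc}
Let $0<\kappa\le1$. The filters are \emph{$\kappa$-concave} for Example \ref{ex} if there are numbers $\gamma_k\ge\kappa$ with $|\gamma_{k+1}/\gamma_k-1|\le\varepsilon^2$, and a nondecreasing function $g$ on $[-1,\frac32]$ with
\[
g(0)=0,\qquad|g(t)-g(t')|\le|t-t'|^{1/2},\qquad\int_{-1}^1g\le-\kappa,
\]
such that the following holds. Whenever $\lambda_1^k,\lambda_2^k\in[-1,\frac32]$ and one of them is nonnegative, both $t=\lambda_1^k$ and $t=\lambda_2^k$ satisfy
\begin{equation}\label{eq:conc}
-2\gamma_k\le I_k(t)\le\gamma_k\big(g(t)+2\sqrt\delta\big),\qquad I_k(t)\ge\kappa\gamma_k(t+\delta)\ \text{ if }t\ge0.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:osc}
Given $\kappa$, choose $\delta$ small enough, then any $S\ge S_0$, and then $\varepsilon$ small enough. Suppose that the filters are $\kappa$-concave, that $x^0$ lies in the box with $y_0\ge\frac12-\delta$ and $\lambda_1^0\ge0$, and that $|s_1^0|,|s_2^0|\le S$. Then $y_k$ takes each of the values $\frac12$ and $-\frac12$ infinitely often, and
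\[
\liminf_{k\to\infty}\ h\Big(\frac1k\sum_{j=1}^kx^j\Big)>\min h.
\]
\end{lemma}
\begin{proof}
Put $T=1/(\varepsilon\delta)$. Constants in $O(\cdot)$ depend only on $\kappa$. Call time $k$ a \emph{start of type 1} if
\begin{equation}\label{eq:start}
y_k\ge\tfrac12-\delta,\qquad\lambda_1^k\ge0,\qquad-S\le s_1^k\le\delta T\gamma_k,\qquad|s_2^k|\le\tfrac\kappa8T\gamma_k.
\end{equation}
A start of type 2 is defined by exchanging the indices and replacing $y$ by $-y$. Time $0$ is a start of type 1. We show that each start $k$ of type 1 is followed by a start $k'$ of type 2 such that
\begin{equation}\label{eq:half}
y_{k'}=-\tfrac12,\qquad k'-k\le6T/\kappa,\qquad\sum_{k\le j<k'}u_j\ge\kappa T/30.
\end{equation}
By symmetry the two types then alternate forever. The lower limit of the average of $u_j$ is at least $\kappa^2/180>2\delta$, and strong convexity of $h$ gives the lemma.

Write $\gamma=\gamma_k$. During $6T/\kappa$ steps we have $\gamma_j/\gamma=1+O(\varepsilon/\delta)=1+O(\delta)$. We shall see that $\lambda_1\ge0$ up to time $k'$. Then both eigenvalues lie in $[-1,\frac32]$, so \eqref{eq:conc} applies and each score changes by at most $2\gamma_j$ per step. Also $X_{ii}\le\frac32$, so $|y^+-y|\le\varepsilon$.

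Call a time \emph{regular} if $s_1\ge S$, $0\le\lambda_1\le\frac12$, and either $\lambda_2\le0$ or $s_2\le-S$. At a regular time Lemma \ref{lem:vis} applies, the projection in the update of $u$ is inactive, and \eqref{eq:uy} becomes
\begin{equation}\label{eq:reg}
\lambda_1^+=\tfrac12\lambda_1+\delta+O(\delta^2),\qquad y^+=\big[y-\varepsilon(\tfrac12\lambda_1+O(\delta^2))\big]_{1/2}.
\end{equation}

\emph{Phase 1: $\lambda_1$ is seen and falls.} While $y>\frac14$ and $\lambda_1\ge0$, we have $(\lambda_2)_+\le\lambda_1$. So \eqref{eq:uy} and \eqref{eq:crude} give $u^+\ge\delta-y$, and thus $\lambda_1^+\ge\delta-\varepsilon\ge0$. By \eqref{eq:conc}, $s_1$ gains at least $\kappa^2\delta$ per step, and it reaches $S$ within $\lceil2S/(\kappa^2\delta)\rceil$ steps. From then on Lemma \ref{lem:vis} gives $\lambda_1^+\le\frac12\lambda_1+\delta+O(\delta^2)$. Two steps later $\lambda_1\le\frac12$ and $\lambda_2=\lambda_1-2y<0$, so the times are regular. After $O(\log\frac1\delta)$ further steps, \eqref{eq:reg} gives
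\begin{equation}\label{eq:pin}
\lambda_1=2\delta+O(\delta^2).
\end{equation}
The total number $J$ of these steps is bounded independently of $\varepsilon$. We take $\varepsilon$ so small that $J\varepsilon\le\delta$, which also gives $J\le\delta T$. Then $y\ge\frac12-2\delta>\frac14$ throughout, as was needed, and the scores change by $O(\delta T\gamma)$.

\emph{Phase 2: $\lambda_2$ climbs.} As long as the times are regular, \eqref{eq:pin} persists and $s_1$ increases. Moreover $y$ decreases by $(1+O(\delta))/T$ per step until it reaches $-\frac12$. At the $i$-th step of this phase, therefore, $\lambda_2=-1+2i/T+O(\delta)$. Summing \eqref{eq:score} and using \eqref{eq:conc} and \eqref{eq:start}, we find
\[
s_2\le T\gamma\Big(\frac\kappa8+\frac12\int_{-1}^{\lambda_2}g+O(\sqrt\delta)\Big).
\]
If $\lambda_2>0$, the integral is at most $-\kappa+O(\delta)$, since $\lambda_2\le1+O(\delta)$ and $g\ge0$ on the positive axis. In that case $s_2\le-\kappa T\gamma/4\le-S$. By induction all times of this phase are regular. It ends after $(1+O(\delta))T$ steps with
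\[
y=-\tfrac12,\qquad-3T\gamma\le s_2\le-\kappa T\gamma/4.
\]
Since $u=\lambda_1-y$, the sum of $u_j$ over Phases 1 and 2 is $O(\delta T)$.

\emph{Phase 3: $\lambda_2$ waits to be seen.} Let $k'$ be the next time at which $s_2>-S$. Before $k'$ the times are regular, so up to time $k'$ we have \eqref{eq:pin}, $y=-\frac12$, $u\ge\frac12$ and $\lambda_2\ge1$. The score $s_2$ gains between $\kappa\gamma_j$ and $2\gamma_j$ per step. For small $\varepsilon$ this phase therefore lasts between $\kappa T/10$ and $4T/\kappa$ steps, which proves \eqref{eq:half}.

It remains to check that $k'$ is a start of type 2. We have $-S<s_2^{k'}\le2\gamma_{k'}\le\delta T\gamma_{k'}$. In Phases 2 and 3, \eqref{eq:pin} and \eqref{eq:conc} show that $s_1$ gains $O(\sqrt\delta\,\gamma)$ per step. Hence $0\le s_1^{k'}\le O(\sqrt\delta)\,T\gamma\le\frac\kappa8T\gamma_{k'}$. This completes the proof.
\end{proof}

\subsection{Non-convergence for Chebyshev filters}
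Fix $\chi\in(0,1)$. We say that PFPG \emph{oscillates} if, for all $x^0$ in a nonempty open set and all $P_0$ in a set of measure at least $1-\chi$, the iterates do not converge and the objective values of their averages have lower limit greater than $\min h$.

A degree schedule is \emph{$D$-slow} if $d_k\ge D$ and $|d_{k+1}-d_k|\le d_k/D$ for all $k$. For any $C>0$ and large $k_0$, this includes $\lceil C\log(k+k_0)\rceil$ and $\lceil(k+k_0)^C\rceil$.

\begin{theorem}\label{thm:osc}
Let $2\le p<n$ and $0<\chi<1$. In each part, the problem is an instance of Example \ref{ex}, possibly rescaled.
\begin{enumerate}[(i)]
\item For every $a<b<0$ there are a problem and a number $D$ such that PFPG with the interval $[a,b]$ oscillates for every constant degree $d\ge1$ and for every $D$-slow schedule.
\item There is a problem with the following property for all sufficiently negative $a$. With the interval $[a,-2]$, PFPG of degree one converges to $x^*$ for every feasible $x^0$ and almost every $P_0$, whereas PFPG of any constant degree $d\ge\sqrt{|a|}$ oscillates.
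\item Let $n=p+1$. There are a problem and a number $D$ such that, for every $D$-slow schedule, intervals $[-2,b_k]$ can be chosen for which (H1)--(H3) hold and PFPG oscillates.
\end{enumerate}
\end{theorem}
\begin{proof}
In Lemma \ref{lem:osc}, take $S$ so large that $|s_1^0|,|s_2^0|\le S$ with probability at least $1-\chi$. It then suffices to verify Definition \ref{def:conc} with a $\kappa$ that does not depend on $\delta$, $\varepsilon$ or the degrees.

(i) Replacing $G$ by $sG$ and $R$ by $s^2R(\cdot/s)$ multiplies the iterates and the spectrum by $s>0$, when the initial point and the interval are scaled likewise. So we may assume $b=-2$. Let $-\varrho_1,\dots,-\varrho_d$ be the roots of $\rho$, so that $2\le\varrho_j\le|a|$. Put
\[
L_d(t)=\log\frac{\rho(t)}{\rho(0)}=\sum_j\log\Big(1+\frac t{\varrho_j}\Big),\qquad\gamma(d)=4\sum_j\frac1{\varrho_j},\qquad g_d=\frac{L_d}{\gamma(d)}.
\]
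On $[-1,\frac32]$ we have $\frac17\le g_d'\le\frac12$. This gives the H\"older bound on $g_d$. Since $I_k(t)=L_d(t)-L_d(-\delta)$, it also gives \eqref{eq:conc} with $g=g_d$, $\gamma_k=\gamma(d)$ and any $\kappa\le\frac17$, even with $\sqrt\delta$ in place of $2\sqrt\delta$. Furthermore,
\begin{equation}\label{eq:int}
\int_{-1}^1g_d=\frac1{\gamma(d)}\sum_j\int_0^1\log\Big(1-\frac{t^2}{\varrho_j^2}\Big)dt\le-\frac{\sum_j\varrho_j^{-2}}{12\sum_j\varrho_j^{-1}}\le-\frac1{12|a|},
\end{equation}
and $\gamma(d)\ge4/|a|$. So $\kappa=1/(12|a|)$ works for all constant degrees at once.

From $T_d(s)=\cosh(d\arccosh s)$ for $s>1$ we see that $\gamma(d)/d$ has a positive limit as $d\to\infty$, and that $g_d$ converges uniformly to a function $g$. This $g$ inherits the properties in Definition \ref{def:conc}. For large $D$, every $D$-slow schedule is then $\kappa$-concave with this $g$ and $\gamma_k=\gamma(d_k)$.

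(ii) Let $a\le-3$ and $d\ge\sqrt{|a|}$, and put $\nu=d/\sqrt{|a|-2}\in[1,d]$. The roots are given by
\[
\varrho_j=2+(|a|-2)\sin^2\frac{(2j-1)\pi}{4d},\qquad\text{so}\qquad
2+\frac{j^2}{4\nu^2}\le\varrho_j\le2+\frac{\pi^2j^2}{4\nu^2}.
\]
The lower bound gives $\sum\varrho_j^{-1}\le3\nu$. The upper bound gives $\varrho_j\le5$ for $j\le\nu$, whence $\sum\varrho_j^{-2}\ge\nu/50$ and $\gamma(d)\ge4/5$. By the first inequality in \eqref{eq:int}, $\kappa=1/1800$ works for all these $a$ and $d$. Hence one problem serves for all of them.

On this fixed problem, $\Lambda$ can be chosen uniformly over the box of feasible points. The degree-one filter has $\eta=2/(|a|+2)$, so Assumption \ref{ass} holds for large $|a|$. Since $\cB(x)$ has at most $2\le p$ positive eigenvalues, Theorem \ref{thm:conv} gives convergence.

(iii) Suppose that $\lambda_1^k,\lambda_2^k\in[-1,\frac32]$ and that the larger is nonnegative. This is the only case that occurs in Definition \ref{def:conc} and along the runs of Lemma \ref{lem:osc}. Let $\underline\lambda$ be the smaller of the two.

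If $|\underline\lambda+\delta|\ge\delta/2$, take $b_k=\min\{\underline\lambda,-\delta\}$, which is the $(p+1)$-st largest eigenvalue. Otherwise take $b_k\in[-\delta/3,-\delta/4]$ such that $|\rho_k|\ge1/d_k$ at both $\underline\lambda$ and $-\delta$. This is possible for large $d_k$. Indeed, each of the two values has the form $\cos(d_k\phi(b_k))$, where $|\phi'|$ lies between positive constants depending only on $\delta$. So the unsuitable values of $b_k$ have measure at most $C(\delta)/d_k$.

In all cases at most $p$ eigenvalues are wanted. They include the positive ones, and they exceed $b_k$ by at least $\delta/4$. Thus (H1)--(H3) hold.

Let $\varphi(s)=\arccosh\sqrt s$ for $s\ge1$ and $\varphi(s)=0$ for $0<s\le1$. This function is $\frac12$-H\"older. It satisfies $\varphi(ss')\le\varphi(s)+\varphi(s')$, and $\varphi'(s)\ge1/(2s)$ for $s>1$. For $t\in\{\lambda_1^k,\lambda_2^k\}$ we have
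\[
\frac{I_k(t)}{2d_k}=\varphi\Big(\frac{t+2}{b_k+2}\Big)-\varphi\Big(\frac{2-\delta}{b_k+2}\Big)+O\Big(\frac{\log d_k}{d_k}\Big).
\]
The main term on the right is at most $\varphi(\frac{t+2}{2-\delta})$ if $t\ge-\delta/2$. It equals $-\varphi(\frac{2-\delta}{t+2})$ if $t\le-3\delta/2$, and it is zero in between. Hence it lies between $-\varphi(2)$ and $\hat g(t)+O(\sqrt\delta)$, where
\[
\hat g(t)=\varphi\Big(\frac{t+2}2\Big)-\varphi\Big(\frac2{t+2}\Big).
\]
For $t\ge0$ it is at least $(t-\max\{b_k,-\delta\})/7\ge(t+\delta)/28$. Moreover $\int_{-1}^1\hat g<0$, because $2/(2-t)>(2+t)/2$ for $0<t\le1$.

Take $g=\hat g/C_3$ and $\gamma_k=2C_3d_k$, with a large absolute constant $C_3$. Once $D$ is large enough in terms of $\delta$ and $\varepsilon$, Definition \ref{def:conc} holds with the absolute constant $\kappa=\min\{\frac1{30},-\int_{-1}^1\hat g\}/C_3$. This completes the proof.
\end{proof}

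Theorem \ref{thm:osc} does not contradict \cite{llwy}. At the end of Phase 2 both $\lambda_1$ and $\lambda_2$ are positive. The cosine of the largest angle from their eigenspace to $\rng(P_k)$ is then at most $e^{s_2}\le e^{-cd_k}$, where $c>0$ depends only on the problem and on the choice of intervals. So the constant in (H4) deteriorates exponentially with the degree, and it cannot be held fixed while the degree is raised.

\section{Conclusion}\label{sec:concl}
A random initial subspace does not play the same role in PFPG as in an eigensolver. The warm start remembers how long each eigenvector has been suppressed, and the resulting delay can sustain an oscillation that no constant or polynomially growing degree removes. A sufficiently weak degree-one filter behaves differently. It moves the subspace slowly enough that the restricted optimal value, corrected for the lag of $x^k$, increases at every step. This gives global convergence without an angle or gap assumption.

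The results have the following limits. Theorem \ref{thm:conv} needs strong convexity, so it does not cover the unregularized nearest correlation problem. It gives no convergence rate, and its threshold for $\eta$ is sufficient rather than sharp. Theorem \ref{thm:osc} is a worst-case statement in exact arithmetic. It does not account for rounding errors, which can restore very small components of the subspace. We have not treated the polynomial-filtered ADMM of \cite{llwy}, and both questions remain open for it.

\end{document}
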